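# A square-root law for gradient-based tracking of a source moving at constant velocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient algorithm with a double integrator can track a linearly varying optimal point exactly when the curvature of the cost stays bounded away from zero. We determine what happens in time-of-arrival localization, where a source with constant velocity eventually leaves the sensors behind. Even with exact measurements, the error is unbounded from almost every initial state, for ramp-tracking algorithms of every order with fixed scalar coefficients. Its growth exponent is at least $1/2$, unless the algorithm has a repeated undamped oscillatory pole, in which case we prove the bound $1/3$. The exponent $1/2$ is attained. For stable algorithms with two integrators, we find the exact local exponent and a critical source speed below which the error oscillates in $\log t$ with amplitude of order $\sqrt t$. Finally, we restore local exponential convergence by scaling every fifth step with the squared range.

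## I. INTRODUCTION

An online optimization algorithm takes one step per sample while its cost function changes. The internal model principle [1] indicates how to remove the steady-state error: a model of the change is placed inside the algorithm [2], [3]. For an optimal point $x^*(t)=x^*(0)+at$, that model is a double integrator. Wu, Petersen, Ugrinovskii and Shames [4] studied the recursion
$$x(t+1)=2x(t)-x(t-1)-\alpha\nabla_xf(x(t),t)+\gamma\nabla_xf(x(t-1),t-1).\tag{1}$$
They obtained global convergence with rate $\sqrt{(L-m)/(L+m)}$ for translated costs whose gradient lies in a sector $[m,L]$, $m>0$. Subsequent work gives rate bounds for higher-order models on quadratic costs [5], [6] and a convex synthesis for strongly convex costs [7]. These results all use a positive lower curvature bound that is uniform in time.

The application in [4] is time-of-arrival (TOA) localization. With sensors $s_1,\dots,s_N\in\mathbb R^n$ and exact range measurements, the cost is
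$$f(x,t)=\sum_{i=1}^N\big(\|x-s_i\|-\|x^*(t)-s_i\|\big)^2.\tag{2}$$
It is noted in [4] that the curvature bounds fail to hold uniformly for (2), and zero steady-state error is reported from a finite-horizon simulation. The tracking guarantees for (2) known to us confine the source to a compact set [8] or rely on a nondegeneracy bound for the Hessian [9]. However, a source with constant nonzero velocity leaves every compact set, and the curvature across the line of sight decays like $t^{-2}$. This is the familiar geometric dilution of precision [10].

We therefore ask: *what is the long-run error of (1) on the cost (2), and can other coefficients, more memory or more integrators make it zero?* We prove that the error diverges, compute its rate, and show that none of these changes removes the divergence. A gain schedule does remove it.

The Euler equation $\ddot e+\lambda t^{-2}e=0$ suggests the answer. Its exponents $\frac12\pm\sqrt{\frac14-\lambda}$ sum to one, and $\lambda=\frac14$ is its classical oscillation threshold [11]. Linearization alone does not suffice, because a transverse error of order $\sqrt t$ changes the ranges by an amount of order one. We use a phase-volume argument for the lower bound and a nonlinear change of coordinates for the asymptotics. The invariant cones are a standard tool [12], and null sets are pulled back to the initial time as in [13]. Combining long and short steps for a Hessian with two separated scales is also a known idea [14].

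Section II defines the algorithms and estimates the cost far from the sensors. Section III states and proves the results. Section IV applies them to the example of [4], and Section V lists what remains open.

## II. BACKGROUND AND PRELIMINARY RESULTS

Throughout, $n\ge2$, $a\ne0$, the sensors do not lie in a hyperplane, and the source is not at a sensor at any integer time. We place the origin at the centroid of the sensors, so $\sum_is_i=0$, and set
$$v=\|a\|,\qquad u=a/v,\qquad P=I-uu^T,\qquad S=\sum_is_is_i^T\succ0.$$
On $u^\perp$, the matrix $PSP$ has eigenvalues $0<\sigma_1\le\dots\le\sigma_{n-1}$ and orthonormal eigenvectors $q_1,\dots,q_{n-1}$. At a sensor position we define $\nabla_xf=0$. A polynomial or matrix is *Schur* if its roots or eigenvalues lie in the open unit disk.

### A. Algorithms with fixed coefficients

We consider Luré systems
$$X(t+1)=AX(t)-Bg(t),\qquad x(t)=CX(t),\qquad g(t)=\nabla_xf(x(t),t),\tag{3}$$
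where $(A,B,C)=(A_0\otimes I_n,B_0\otimes I_n,C_0\otimes I_n)$. Here $(A_0,B_0,C_0)$ is a minimal realization of a strictly proper transfer function $G_0(z)=b(z)/d(z)$, with $b,d$ coprime and $d$ monic.

**Definition 1.** The algorithm (3) is *admissible* if $(z-1)^2$ divides $d$ and $d+2Nb$ is Schur. An admissible algorithm is:

1. *nonresonant* if every root of $d$ on the unit circle, other than $1$, is simple;
2. of *strict Type 2* if $d=(z-1)^2d_1$ with $d_1$ Schur. We then put $K=b(1)/d_1(1)$.

Admissibility says that the algorithm tracks every ramp on the quadratic $N\|x-x^*(t)\|^2$. Its curvature $2N$ is the limiting curvature of (2) along the line of sight. Nonresonant algorithms may contain any number of integrators, unstable poles and internal models of sinusoids.

A real monic Schur polynomial is positive at $1$, so $K>0$. The recursion (1) has $G_0=(\alpha z-\gamma)/(z-1)^2$ and $K=\alpha-\gamma$.

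For an admissible algorithm, $d(z)x^*=0$, where $z$ also denotes the forward shift. Hence (3) has a solution $X^*(t)$ with output $x^*(t)$ and zero gradient. The errors $\xi=X-X^*$ and $e=x-x^*$ satisfy
$$\xi(t+1)=A\xi(t)-Bg(t),\qquad e=C\xi,\qquad d(z)e=-b(z)g.\tag{4}$$

**Definition 2.** The *growth exponent* of a solution is
$$\chi=\inf\{\mu\ge0:\ e(t)=O(t^\mu)\}\in[0,\infty].$$

### B. The cost far from the sensors

For $x=x^*(t)+e$, let
$$\delta_i(e,t)=\|x-s_i\|-\|x^*(t)-s_i\|,\qquad u_i=\nabla_e\delta_i=\frac{x-s_i}{\|x-s_i\|},$$
and let $\delta$ and $\bar u$ be their averages over $i$. The gradient and Hessian of (2) are
$$g=2\sum_i\delta_iu_i,\qquad H=2\sum_i\Big[u_iu_i^T+\frac{\delta_i}{\|x-s_i\|}(I-u_iu_i^T)\Big].\tag{5}$$
For fixed $\mu\in(0,\frac12)$, define
$$\varepsilon_t=t^{\mu-1},\qquad\Omega_t=\{e:\ \|Pe\|\le t^\mu,\ |u^Te|\le t^{2\mu-1}\}.$$
The sets $\Omega_t$ are convex, and $\sum_t\varepsilon_t^2<\infty$.

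**Lemma II.1.** As $t\to\infty$, uniformly for $\|e\|\le2t^\mu$,
$$u^Tg=2Nu^Te+O(\varepsilon_t\|e\|).\tag{6}$$
Uniformly for $e\in\Omega_t$,
$$\delta=u^Te+\frac{\|Px\|^2}{2vt}+O(t^{-1})=O(t^{2\mu-1}),\tag{7}$$
$$u^Tg=2N\delta+O(t^{-1}),\qquad Pg=O(\varepsilon_t|\delta|+t^{\mu-2}),\tag{8}$$
$$H=2Nuu^T+O(\varepsilon_t),\qquad PHP=O(\varepsilon_t^2).\tag{9}$$

*Proof.* For $\|e\|\le2t^\mu$ we have $u_i=u+O(\varepsilon_t)$, $u^Tu_i=1+O(\varepsilon_t^2)$ and $u_i-\bar u=O(t^{-1})$. Integration from $e=0$ gives
$$\delta_i=u^Te+O(\varepsilon_t\|e\|),\qquad\delta_i-\delta=O(\|e\|/t).$$
The first estimate proves (6).

On $\Omega_t$ we have $u^T(x-s_i)=vt+O(1)$, so
$$\|x-s_i\|=u^T(x-s_i)+\frac{\|P(x-s_i)\|^2}{2vt}+O(t^{2\mu-2}+t^{4\mu-3}).$$
Subtracting this expansion at $e=0$ and averaging proves (7), since $\sum_is_i=0$. Next,
$$g=2N\delta\bar u+2\sum_i(\delta_i-\delta)(u_i-\bar u)=2N\delta\bar u+O(t^{\mu-2}).$$
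Since $\delta\varepsilon_t^2=O(t^{-1})$, this proves (8). Finally, $\delta_i/\|x-s_i\|=O(\varepsilon_t^2)$ on $\Omega_t$, and (9) follows from (5). ∎

### C. Two preliminary facts

We repeatedly use the following consequence of variation of constants. A Schur linear system with input $O(t^c)$ has state $O(t^c)$, for any real $c$, uniformly over bounded sets of initial states. The second fact concerns null sets.

**Lemma II.2.** For each $T$, the preimage of a Lebesgue null set under $X(0)\mapsto X(T)$ is null.

*Proof.* It suffices to treat one step. That map is real analytic outside the affine subspaces $\{CX=s_i\}$. They have codimension $n\ge2$, so their complement is connected and has full measure. Diagonalizing $H$ shows that the Jacobian determinant is
$$\det(A-BHC)=\pm\det\big(d(0)I+b(0)H\big).$$
By (5),
$$H=2NI-2\sum_i\frac{\|x^*(t)-s_i\|}{\|x-s_i\|}(I-u_iu_i^T).$$
The $u_i$ are not all parallel, so $H\prec2NI$. Also $H\to2NI$ as $\|x\|\to\infty$. Coprimeness gives $(d(0),b(0))\ne(0,0)$, so the determinant is nonzero for large $\|x\|$. By analyticity it is nonzero almost everywhere. The inverse function theorem now gives the claim. ∎

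## III. MAIN RESULTS

The first result holds for every sensor array and source trajectory satisfying the standing assumptions.

**Theorem 1.** For every nonresonant admissible algorithm, $\chi\ge\frac12$ for Lebesgue almost every initial state. For every admissible algorithm, $\chi\ge\frac13$ for almost every initial state.

**Theorem 2.** For an algorithm of strict Type 2, define
$$v_c=\sqrt{8K\sigma_1},\qquad\chi^*=\frac12+\frac12\sqrt{\max\Big\{0,\,1-\frac{v_c^2}{v^2}\Big\}}.$$
There is a neighborhood $U$ of $X^*(0)$ on which $\chi\le\chi^*$, with equality almost everywhere. Moreover, the following hold for $X(0)\in U$.

1. If $v<v_c$, there are constants $c_j,\vartheta_j$ such that
$$e(t)=\sqrt t\,\sum_{j=1}^{n-1}c_j\cos(\omega_j\log t+\vartheta_j)\,q_j+O(1),\qquad\omega_j=\sqrt{\frac{2K\sigma_j}{v^2}-\frac14}.\tag{10}$$
For almost every $X(0)$, some $c_j$ is nonzero.
2. If $v>v_c$, then $t^{-\chi^*}e(t)$ converges. Its limit is nonzero for almost every $X(0)$.

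**Remark 1.** The exponent $\frac12$ in Theorem 1 is optimal for every source. Take $d=(z-1)^2(z-\theta)$ with $0<\theta<1$, and $b=(z^3-d)/(2N)$. This algorithm is of strict Type 2 with $K=1/(2N(1-\theta))$. Thus $v_c>v$ when $\theta$ is close to $1$.

The third result shows that scalar gains suffice for exact tracking if they are allowed to vary.

**Theorem 3.** Let $m=2\lambda_{\min}(S)$, $L=2\lambda_{\max}(S)$, $\alpha=2/L$ and $\gamma=2/(L+m)$. Consider
$$x(t+1)=x(t)+w(t)-\alpha_tg(t),\qquad w(t+1)=w(t)-K_tg(t),\tag{11}$$
where
$$(\alpha_t,K_t)=\begin{cases}\big(\frac1N,\ \frac1{2N}\big),&t\not\equiv4\pmod5,\\[3pt]\frac15\|x(t)\|^2\,(\alpha+4\gamma,\ \alpha-\gamma),&t\equiv4\pmod5.\end{cases}$$
For every source trajectory and all $(x(0),w(0))$ sufficiently close to $(x^*(0),a)$,
$$\limsup_{t\to\infty}\|e(t)\|^{1/t}\le\Big(\frac{L-m}{L+m}\Big)^{1/10}.$$

**Remark 2.** With constant gains, (11) is a realization of (1). Neither the schedule nor its rate bound requires knowledge of the source velocity.

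### A. The lower bound

Fix $\mu\in(0,\frac12)$ and a large $T$. Let $\mathcal Z$ be the set of solutions of (4) on $t\ge T$ with $e(t)\in\Omega_t$ for all $t\ge T$. We show that a positive volume of such solutions cannot shrink to zero in the undamped coordinates, whereas the region available to them does.

Estimates on $\mathcal Z$ are uniform over its members. By observability, $\xi(t)$ is a fixed linear function of finitely many consecutive values of $e$ and $g$. Thus $\xi(t)=O(t^\mu)$ on $\mathcal Z$. The set of starting values $\xi(T)$ is closed and bounded, hence compact.

Split $\xi$ into its components along $u$ and in $u^\perp$. Let $\zeta$ be the part of the latter belonging to eigenvalues of $A_0$ with modulus at least one. Let $\eta$ collect all remaining coordinates. Writing $+$ for the next time step, we have
$$\zeta^+=A_c\zeta-B_cPg,\qquad\eta^+=A_s\eta-B_s(g-2Nuu^Te).\tag{12}$$
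Admissibility makes $A_s$ Schur, and $u^Te$ depends only on $\eta$. For fixed $\eta_0$, let $\Gamma_t$ be the compact set of values $\zeta(t)$ taken by solutions in $\mathcal Z$ with $\eta(T)=\eta_0$.

**Lemma III.1.** If $T$ is sufficiently large, there is $c>0$ such that
$$\operatorname{vol}\Gamma_t\ge c\,|\det A_c|^{t-T}\operatorname{vol}\Gamma_T\qquad(t\ge T).$$

*Proof.* Choose inner-product norms with $\|A_s\|\le\theta$ and $\|A_c\zeta\|\ge\theta'\|\zeta\|$, where $\theta<\theta'<1$. Let tildes denote differences between two solutions in $\mathcal Z$. By (9), (12) and convexity of $\Omega_t$,
$$\|\tilde\zeta^+-A_c\tilde\zeta\|\le c_0\varepsilon_t^2\|\tilde\zeta\|+c_0\varepsilon_t\|\tilde\eta\|,$$
$$\|\tilde\eta^+\|\le\theta\|\tilde\eta\|+c_0\varepsilon_t(\|\tilde\zeta\|+\|\tilde\eta\|),$$
with $c_0$ independent of $T$. Put $c_1=2c_0/(\theta'-\theta)$. The inequality $\|\tilde\eta\|\le c_1\varepsilon_t\|\tilde\zeta\|$ passes from $t$ to $t+1$ provided
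$$\theta c_1+c_0+c_0c_1\varepsilon_t\le c_1\frac{\varepsilon_{t+1}}{\varepsilon_t}\big(\theta'-c_0(1+c_1)\varepsilon_t^2\big).$$
This holds for all large $t$. Two solutions with the same $\eta(T)$ therefore satisfy
$$\|\tilde\zeta(t+1)\|\ge(1-c_2\varepsilon_t^2)\|A_c\tilde\zeta(t)\|,\qquad c_2=c_0(1+c_1)/\theta'.$$
Hence $\zeta(t+1)\mapsto A_c\zeta(t)$ is a well-defined map from $\Gamma_{t+1}$ onto $A_c\Gamma_t$, with Lipschitz constant at most $(1-c_2\varepsilon_t^2)^{-1}$. It follows that
$$\operatorname{vol}\Gamma_{t+1}\ge(1-c_2\varepsilon_t^2)^{\dim\zeta}\,|\det A_c|\operatorname{vol}\Gamma_t.$$
Summability of $\varepsilon_t^2$ completes the proof. ∎

**Lemma III.2.** Suppose $|\det A_c|=1$. If $\mu<\frac13$, or if the algorithm is nonresonant, then $\operatorname{vol}\Gamma_t\to0$.

*Proof.* All eigenvalues of $A_c$ have modulus one. Suppose that on $\mathcal Z$
$$Pg=O(t^{\mu-\beta})\quad\text{for some }\beta\in(1,2].\tag{13}$$
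By (7) and (8), this holds with $\beta=2-2\mu$.

By minimality, a root $\lambda$ of $d$ on the unit circle, of multiplicity $k$, gives one Jordan block of $A_0$. It has coordinates $\zeta_1,\dots,\zeta_k\in\mathbb C^{n-1}$ such that
$$\zeta_j^+=\lambda(\zeta_j+\zeta_{j+1})+O(t^{\mu-\beta}),\qquad\zeta_{k+1}=0.\tag{14}$$
For $k\ge2$, set $h=\lfloor t^{\beta/k}\rfloor\le t$. For $0\le i\le(k-1)h$, iteration gives
$$\lambda^{-i}\zeta_1(t+i)=\sum_{j=1}^k\binom{i}{j-1}\zeta_j(t)+O(h^kt^{\mu-\beta}).$$
The left side and the remainder are $O(t^\mu)$. The sum is a polynomial in $i$ of degree less than $k$. Interpolation at $0,h,\dots,(k-1)h$ bounds its coefficient of $i^l$ by $O(t^\mu h^{-l})$. Its forward difference of order $j-1$ at zero is $\zeta_j(t)$, so
$$\zeta_j(t)=O\big(t^{\mu-(j-1)\beta/k}\big).\tag{15}$$
This is a discrete Landau–Kolmogorov estimate.

Thus $\Gamma_t$ lies in a product of balls. Each root with $k\ge2$ contributes a factor $O(t^{(n-1)E})$ to the volume of this product, where
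$$E=k\mu-\tfrac12(k-1)\beta.$$
Conjugate roots are counted separately. The root $1$ has $k\ge2$. It therefore suffices to show that $E<0$ for every repeated root and that the coordinates of simple roots are bounded.

**Case 1: $\mu<\frac13$.** With $\beta=2-2\mu$, we have $E=(2k-1)\mu-(k-1)<0$ for $k\ge2$. For $k=1$, the forcing $O(t^{3\mu-2})$ in (14) is summable, so $\zeta_1$ is bounded.

**Case 2: the algorithm is nonresonant.** Let $k$ be the multiplicity of the root $1$. We improve (13). Combining the component of (4) along $u$ with (7) and (8) gives
$$\big(d(z)+2Nb(z)\big)\delta=\frac{d(z)\|Px\|^2}{2vt}+O(t^{-1}).$$
Here moving the factor $1/t$ past the shifts costs $O(t^{2\mu-2})$. Since $d+2Nb$ is Schur, (8) yields, for $c\ge0$,
$$d(z)\|Px\|^2=O(t^c)\quad\Longrightarrow\quad Pg=O(t^{\mu+c-2}).\tag{16}$$

Write $Px=y_1+y_2$, where $y_1$ consists of $Px^*(0)$ and the output of the block at $1$. The term $y_2$ comes from the stable modes and the simple roots on the unit circle. By (14) and (15),
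$$(z-1)^ly_1=O(t^{\mu-l\beta/k})\qquad(0\le l\le k).$$
The discrete Leibniz rule gives $(z-1)^k\|y_1\|^2=O(t^{2\mu-\beta})$. Hence $d(z)\|y_1\|^2=O(1)$.

Suppose the coordinates of the simple roots are $O(t^\theta)$, with $0\le\theta\le\mu$. This is true for $\theta=\mu$. The stable modes are bounded, so $y_2=O(t^\theta)$ and (16) applies with $c=\mu+\theta$. Summing (14) then bounds those coordinates by $O(t^{\theta'})$ for every $\theta'\ge0$ with $\theta'>\theta-(1-2\mu)$. After finitely many repetitions we reach $\theta=0$, and (13) holds with $\beta=2-\mu$.

If $k\ge3$, this gives $E<\frac k2-\frac34(k-1)\le0$. If $k=2$, then $(z-1)y_1$ and $y_2$ are bounded, and $d(z)y_2=O(t^{\mu-\beta})$ by the Cayley–Hamilton theorem. Consequently,
$$d(z)(y_1^Ty_2)=y_1^T\,d(z)y_2+O(1)=O(1).$$
Now (16) applies with $c=0$. We may take $\beta=2$, which gives $E=2\mu-1<0$. ∎

*Proof of Theorem 1.* Let $\mu<\frac13$, or let $\mu<\frac12$ in the nonresonant case. If $|\det A_c|=1$, Lemmas III.1 and III.2 give $\operatorname{vol}\Gamma_T=0$. If $|\det A_c|>1$, Lemma III.1 and the bound $\xi=O(t^\mu)$ give the same conclusion. By Fubini's theorem, the starting values of $\mathcal Z$ form a null set.

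Consider a solution with $\chi<\mu$, and choose $\mu'\in(\chi,\mu)$. By (6), the Schur subsystem of (12) along $u$ has input $O(t^{\mu+\mu'-1})$. Hence $u^Te=o(t^{2\mu-1})$, and the solution belongs to $\mathcal Z$ for all large $T$. Apply Lemma II.2 and take the countable union over $T$ and rational $\mu$. ∎

### B. Exact asymptotics

For an algorithm of strict Type 2, partial fractions give
$$G_0(z)=\frac K{(z-1)^2}+\frac c{z-1}+G_1(z),$$
where $G_1$ is stable. Thus (4) can be written
$$p^+=p+w-cg,\quad w^+=w-Kg,\quad\xi_1^+=A_1\xi_1-B_1g,\quad e=p+C_1\xi_1,\tag{17}$$
with $A_1$ Schur. Put $\tau=1/t$. The next lemma replaces the components of $p$ and $w$ along $u$ by the errors in mean range and range rate.

**Lemma III.3.** For large $t$, there are local analytic coordinates $W=(Y,F)$ for $\xi$, covering a ball about $W=0$ of radius independent of $t$, in which
$$Y^+=Y+\tau\big(MY+R_1(W,\tau)\big),\qquad F^+=A_fF+DY+R_2(W,\tau).\tag{18}$$
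Here $Y=(Y_1,Y_2)\in u^\perp\times u^\perp$, the matrix $A_f$ is Schur, and
$$M=\begin{bmatrix}-I&I\\-2Kv^{-2}PSP&0\end{bmatrix}.$$
The $R_i$ are analytic near $(0,0)$, with $R_i(0,\tau)=0$ and $\partial_WR_i(0,0)=0$. Moreover,
$$e=tY_1+O(t\|W\|^2+\|W\|).\tag{19}$$

*Proof.* Define
$$\ell_i(y,\tau)=\|a+\tau(x^*(0)-s_i)+y\|-\|a+\tau(x^*(0)-s_i)\|,$$
so that $\delta_i(ty,t)=t\ell_i(y,\tau)$. These functions and their average $\ell$ are analytic near $(0,0)$. They coincide at $\tau=0$, so $\ell_i=\ell+\tau h_i$ with $h_i$ analytic, $\sum_ih_i=0$ and $h_i(0,\tau)=0$. Taking gradients in $y$,
$$\nabla\ell(0,0)=u,\qquad\nabla h_i(0,0)=-Ps_i/v,\qquad\nabla^2\ell(y,0)(a+y)=0.\tag{20}$$
Put $\phi=\tau p$ and
$$r(\phi,w,\tau)=\nabla\ell(\phi,\tau)^T(a+w)-\nabla\ell(0,\tau)^Ta.$$
The new coordinates are
$$Y=(P\phi,Pw),\qquad F=(F_1,F_2,F_3)=\big(\tau^{-2}\ell(\phi,\tau),\ \tau^{-1}r(\phi,w,\tau),\ \tau^{-1}\xi_1\big).$$

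Call a function of $(W,\tau)$ *regular* if it is analytic near $(0,0)$ and vanishes at $W=0$. Write $\simeq$ between regular functions with the same $W$-derivative at $(0,0)$.

The map $(\phi,w)\mapsto(P\phi,Pw,\ell,r)$ fixes the origin. By (20), its derivative there at $\tau=0$ is $(P\phi,Pw,u^T\phi,u^Tw)$. The analytic inverse function theorem expresses $\phi,w$ in terms of $(Y,\tau^2F_1,\tau F_2,\tau)$. In particular, $\phi\simeq Y_1$ and $w\simeq Y_2$. Since $e=t\phi+\tau C_1F_3$, this proves (19).

Let $y=\phi+\tau^2C_1F_3$ and $\hat g=g/\tau$. By (5),
$$\hat g=2N\tau^{-2}\ell(y,\tau)\nabla\ell(y,\tau)+2\sum_ih_i(y,\tau)\nabla h_i(y,\tau).$$
Also,
$$\tau^{-2}\ell(y,\tau)=F_1+\int_0^1\nabla\ell(\phi+\theta\tau^2C_1F_3,\tau)^TC_1F_3\,d\theta.$$
Therefore $\hat g$ is regular, and
$$\hat g\simeq2N(F_1+u^TC_1F_3)u+2v^{-2}PSP\,Y_1.\tag{21}$$

Equation (17) becomes
$$\phi^+=\phi+\frac{\tau(w-\phi-c\tau\hat g)}{1+\tau},\quad w^+=w-\tau K\hat g,\quad F_3^+=(1+\tau)(A_1F_3-B_1\hat g),$$
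with $\tau^+=\tau/(1+\tau)$. Applying $P$ gives the first equation of (18).

Next,
$$F_2^+=(1+\tau)\Big[F_2+\frac{r(\phi^+,w^+,\tau^+)-r(\phi,w,\tau)}\tau\Big].$$
The quotient is regular, because its numerator is regular and vanishes at $\tau=0$. By (20), its value at $\tau=0$ is $Q-K\nabla\ell(\phi,0)^T\hat g$, where
$$Q=(w-\phi)^T\nabla^2\ell(\phi,0)(w-\phi).$$
Since $Q$ is of second order, $F_2^+\simeq F_2-Ku^T\hat g$.

The identity $\delta(p^+,t+1)=\delta(p^++a,t)-\delta(a,t)$ gives
$$F_1^+=(1+\tau)\tau^{-2}\big[\ell(\phi+\tau(a+w)-c\tau^2\hat g,\tau)-\ell(\tau a,\tau)\big].$$
By Taylor's formula in the first argument, this equals
$$(1+\tau)\big[F_1+F_2-c\nabla\ell(\phi,\tau)^T\hat g+R\big],$$
where $R$ is regular and, by (20), equals $Q/2$ at $\tau=0$. Hence $F_1^+\simeq F_1+F_2-cu^T\hat g$.

It remains to identify $A_f$. Set $Y=0$ in these linear parts. By (21), the variables $F_1,F_2$ and the component of $F_3$ along $u$ obey the scalar version of (17) with feedback gain $2N$. Its characteristic polynomial is $d+2Nb$. The rest of $F_3$ evolves under $A_1$. Thus $A_f$ is Schur. ∎

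*Proof of Theorem 2.* The eigenvalues of $M$ are
$$-\tfrac12\pm\sqrt{\tfrac14-2K\sigma_j/v^2}.$$
Their largest real part is $-\nu$, where $\nu=1-\chi^*>0$. On a ball $\|W\|\le r_0$, the $R_i$ have Lipschitz constant $O(r_0+\tau)$.

Fix $0<\nu'<\nu''<\nu$. Choose norms with $\|I+\tau M\|\le1-\nu''\tau$ for small $\tau$, and $\|A_f\|\le\theta<1$. Rescale the norm of $F$ so that $\|D\|\le(1-\theta)/2$, and put $\|W\|=\max\{\|Y\|,\|F\|\}$. Then (18) gives
$$\|W^+\|\le(1-\nu'\tau)\|W\|$$
whenever $W$ and $\tau$ are small enough.

Since the source avoids the sensors, $X(0)\mapsto W(T)$ is continuous near $X^*(0)$. Hence $W(t)\to0$ for $X(0)$ in a neighborhood $U$. Restarting the estimate at later times gives, on the same $U$,
$$W(t)=O(t^{-\nu'})\quad\text{for every }\nu'<\nu.\tag{22}$$
By (19), $\chi\le\chi^*$. If $v\le v_c$, equality almost everywhere follows from Theorem 1.

**Case 1: $v<v_c$.** The matrix $M$ is diagonalizable and all its eigenvalues have real part $-\frac12$. Thus $\|t^{\pm M}\|=O(t^{\mp1/2})$. For $V(t)=t^{-M}Y(t)$, equation (18) gives
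$$V(t+1)-V(t)=O\big(t^{-1/2}\|W\|^2+t^{-3/2}\|W\|\big).\tag{23}$$
Taking $\nu'>\frac14$ in (22) shows that $V$ converges to some $V_\infty$. Hence $Y=O(t^{-1/2})$, and the second equation of (18) gives $F=O(t^{-1/2})$. Substitution into (23) now yields
$$Y(t)=t^MV_\infty+O(t^{-1}).$$
Together with (19), this proves (10). If every $c_j$ vanishes, then $e$ is bounded. By Theorem 1, that occurs only on a null set.

**Case 2: $v>v_c$.** Now $-\nu$ is a semisimple eigenvalue, and all others have smaller real part. Split $Y=Y'+Y''$ accordingly. For some $0<\iota<(1-\theta)/4$, there is a norm with
$$\|(I+\tau M)Y''\|\le(1-(\nu+3\iota)\tau)\|Y''\|$$
for small $\tau$. Take $\nu'>\nu/2$ in (22). The forcing in the $Y$ equation is then $O(t^{-1-2\nu'})$, so $t^\nu Y'$ converges and $Y''=o(t^{-\nu})$. Eigenvectors for $-\nu$ have the form $(y,(1-\nu)y)$. By (19), $t^{-\chi^*}e$ therefore converges, with limit zero exactly when $t^\nu Y'\to0$.

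To show that this is exceptional, use $\|Y\|=\max\{\|Y'\|,\|Y''\|\}$ and rescale the norm of $F$ as before. Increase $T$ and shrink $U$ so that the solutions stay in a ball where the $R_i$ have Lipschitz constant at most $\iota$. If the difference of two solutions satisfies $\|\tilde W\|=\|\tilde Y'\|$, then
$$\|(\tilde Y')^+\|\ge(1-(\nu+\iota)\tau)\|\tilde W\|,$$
$$\|(\tilde Y'')^+\|\le(1-(\nu+2\iota)\tau)\|\tilde W\|,\qquad\|\tilde F^+\|\le\tfrac{3+\theta}4\|\tilde W\|.$$
The condition $\|\tilde W\|=\|\tilde Y'\|$ therefore persists. By (22), the constant $\iota$ in the first inequality can be replaced by $O(t^{-\nu'})$. Hence $\liminf t^\nu\|\tilde Y'(t)\|>0$ if $\tilde Y'(T)\ne0$.

For each $(Y''(T),F(T))$, at most one value of $Y'(T)$ can thus give a zero limit. Fubini's theorem and Lemma II.2 complete the proof. ∎

### C. Exact tracking with scheduled gains

*Proof of Theorem 3.* Let $t$ be a large multiple of five. Put $n_t=x^*(t)/\|x^*(t)\|$ and $P_t=I-n_tn_t^T$. Then $n_t=u+O(t^{-1})$ and $n_{t+1}-n_t=O(t^{-2})$. Along the exact trajectory, at each of the times $t,\dots,t+4$,
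$$u_i=n_t-P_ts_i/\|x^*(t)\|+O(t^{-2}).$$
Since $\sum_is_i=0$, the Hessians at these times satisfy
$$n_t^THn_t=2N+O(t^{-2}),\quad P_tHn_t=O(t^{-2}),\quad P_tHP_t=\frac{2P_tSP_t}{\|x^*(t)\|^2}+O(t^{-3}).\tag{24}$$

Linearize (11) along this trajectory. Derivatives of the gains do not contribute, because $g=0$ there. Let $\mathbf r_i$ and $\mathbf z_i$ be the components of $(e,w-a)$ along and orthogonal to $n_t$ at time $t+i$. For $i=0,\dots,3$,
$$\mathbf r_{i+1}=D_0\mathbf r_i+O(t^{-2})(\|\mathbf r_i\|+\|\mathbf z_i\|),\qquad\mathbf z_{i+1}=J\mathbf z_i+O(t^{-2})(\|\mathbf r_i\|+\|\mathbf z_i\|),$$
where the following matrices act on position–velocity pairs:
$$D_0=\begin{bmatrix}-1&1\\-1&1\end{bmatrix},\qquad J=\begin{bmatrix}1&1\\0&1\end{bmatrix}.$$
Because $D_0^2=0$, both $\mathbf r_2$ and $\mathbf r_3$ are $O(t^{-2})(\|\mathbf r_0\|+\|\mathbf z_0\|)$. The same bound holds for $\mathbf z_i-J^i\mathbf z_0$, $i\le4$. Using $D_0^2=0$ again gives
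$$\mathbf r_4=O(t^{-4})\|\mathbf r_0\|+O(t^{-2})\|\mathbf z_0\|.$$

The fifth step has gains $O(t^2)$. By (24), the five-step linearization therefore has the form
$$\begin{bmatrix}0&O(1)\\0&\Phi\end{bmatrix}+O(t^{-1}).\tag{25}$$
This also holds in the fixed splitting $\mathbb Ru\oplus u^\perp$, since $n_t-u=O(t^{-1})$. In direction $q_j$, with $\lambda=2\sigma_j\in[m,L]$, the constant matrix $\Phi$ acts as
$$\left(J-\frac\lambda5\begin{bmatrix}\alpha+4\gamma&0\\\alpha-\gamma&0\end{bmatrix}\right)J^4.$$
Its characteristic polynomial is $z^2-(2-\alpha\lambda)z+1-\gamma\lambda$, which is the polynomial analyzed in [4].

Let $\rho^2=(L-m)/(L+m)$. At $\lambda=L$ the polynomial is $z^2-\rho^2$. At $\lambda=m$ its constant term is $\rho^2$ and its discriminant is nonpositive. The real monic quadratics with roots in $|z|\le\rho$ form a convex set, the Jury triangle. Hence $\Phi$ has spectral radius at most $\rho$.

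Fix $\rho'\in(\rho,1)$. Choose an adapted norm for $\Phi$ and give the component along $u$ a sufficiently small weight. Then (25) has norm at most $\rho'-\iota$ for some $\iota\in(0,1)$ and all large $t$.

For errors of norm at most one, the first two derivatives of each step are bounded by a power of $t$. Thus, for some $c$, the five-step map of $\xi=(e,w-a)$ differs from its linearization by at most $t^c\|\xi\|^2$ when $\|\xi\|\le t^{-c}$. For large $t$, it follows that
$$\|\xi(t)\|\le\iota t^{-c}\quad\Longrightarrow\quad\|\xi(t+5)\|\le\rho'\|\xi(t)\|\le\iota(t+5)^{-c}.$$
Continuity over the initial steps gives exponential convergence from a neighborhood of $(x^*(0),a)$. Each such solution eventually satisfies the hypothesis above for every $\rho'\in(\rho,1)$. The intermediate steps cost only a polynomial factor, so the root convergence rate is at most $\rho^{1/5}$. ∎

## IV. ILLUSTRATIVE EXAMPLE

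The example in [4] has sensors at $(1,0.8)$, $(1,-1)$ and $(0,-0.5)$, with source velocity $a=(0.01,-0.01)$. After centering the sensors,
$$v^2=2\times10^{-4},\qquad q_1=(1,1)^T/\sqrt2,\qquad\sigma_1=439/300.$$
The tuning there uses $m=0.1$, $L=6$ and $\alpha=2/L$. The derivation in [4] gives $\gamma=2/(m+L)$, while its theorem prints $1/(m+L)$. Both choices are admissible, and Theorem 2 gives the following values.

| $\gamma$ | $d+2Nb$ | $K$ | $v_c$ | $\omega_1$ |
|---|---|---|---|---|
| $2/(m+L)$ | $z^2-59/61$ | $1/183$ | $0.253$ | $8.93$ |
| $1/(m+L)$ | $z^2+1/61$ | $31/183$ | $1.41$ | $49.8$ |

In both cases $v\approx0.0141<v_c$. The error is unbounded from almost every initial state. From almost every initial state near the exact one,
$$e(t)=c_1\sqrt t\,\cos(\omega_1\log t+\vartheta_1)\,q_1+O(1),\qquad c_1\ne0.$$
The bearing error therefore tends to zero, while the estimated position swings across the true path with growing amplitude.

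The theorem gives no lower bound on $|c_1|$, which may be extremely small after a long passage near the sensors. The result is thus compatible with the finite-horizon plots in [4]. It is also compatible with the convergence theorem there, whose hypotheses exclude (2).

For this array, $S$ has condition number approximately $2.97$. By Theorem 3, the scheduled algorithm (11) converges locally with rate at most $0.933$, at every source speed.

## V. CONCLUSIONS

On the TOA cost, an internal model of constant velocity does not give zero steady-state error with fixed scalar coefficients. Among nonresonant admissible algorithms of all orders, the smallest growth exponent attainable on a set of initial states of positive measure is exactly $1/2$. For algorithms of strict Type 2, the local exponent is an explicit function of the source speed and sensor geometry. A range-dependent schedule restores exponential convergence.

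For algorithms with repeated poles on the unit circle away from $1$, we have proved only the lower bound $1/3$, and whether it can be raised to $1/2$ is open. Theorems 2 and 3 are local. All results assume exact ranges, and the long steps of (11) would amplify measurement noise.

## REFERENCES

[1] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, pp. 457–465, 1976.

[2] N. Bastianello, R. Carli and S. Zampieri, "Internal model-based online optimization," *IEEE Trans. Autom. Control*, vol. 69, pp. 689–696, 2024.

[3] G. Bianchin and B. Van Scoy, "The internal model principle of time-varying optimization," arXiv:2407.08037.

[4] A. X. Wu, I. R. Petersen, V. Ugrinovskii and I. Shames, "An online optimization algorithm for tracking a linearly varying optimal point with zero steady-state error," *American Control Conference*, pp. 930–934, 2025; arXiv:2411.01826.

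[5] A. X. Wu, I. R. Petersen and I. Shames, "A fundamental convergence rate bound for gradient based online optimization algorithms with exact tracking," arXiv:2508.21335.

[6] B. Van Scoy and G. Bianchin, "Temporal variabilities limit convergence rates in gradient-based online optimization," arXiv:2510.12512.

[7] B. Van Scoy and G. Bianchin, "Convex synthesis of first-order methods for time-varying smooth strongly convex optimization," arXiv:2604.09926.

[8] Y.-M. Pun and A. M.-C. So, "Local strong convexity of source localization and error bound for target tracking under time-of-arrival measurements," arXiv:2112.11045.

[9] A. Lesage-Landry, J. A. Taylor and I. Shames, "Second-order online nonconvex optimization," arXiv:2001.10114.

[10] D. J. Torrieri, "Statistical theory of passive location systems," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 20, pp. 183–198, 1984.

[11] P. Hartman, *Ordinary Differential Equations*. Wiley, 1964.

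[12] M. W. Hirsch, C. C. Pugh and M. Shub, *Invariant Manifolds*. Springer, 1977.

[13] J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht, "Gradient descent only converges to minimizers," *Conference on Learning Theory*, 2016.

[14] S. Oymak, "Provable super-convergence with a large cyclical learning rate," *IEEE Signal Process. Lett.*, vol. 28, 2021.
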